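# One Computable Nonblocking Supervisor for All Sizes of a Receptive Multilevel System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multilevel discrete-event systems assembled from finitely many templates, with any given number of levels and unbounded numbers of groups and subsystems. Every event is owned by a node of the hierarchy and synchronizes it with the nodes below it. The specification forbids finitely many patterns of local states. We assume that the templates are *receptive*: an uncontrollable event cannot be refused by a node below its owner. We show that one can compute a finite set of patterns whose avoidance is the maximally permissive nonblocking supervisor for all sizes at once. In particular, it is decidable whether a nonblocking supervisor exists for every size. The result holds under complete observations. It extends to supremal controllable and normal sublanguages if only private events of the lowest level are unobservable. The proof rests on a new closure property of regular cost functions. We also show that the patterns have no elementary size bound when the number of levels grows, and that without receptiveness the existence of supervisors for every size is undecidable already for two levels.

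## I. Introduction

Many discrete-event systems are large because a few kinds of components are repeated: machines form cells, cells form lines, and lines form a factory. The main obstacle to their modular control is nonblockingness, which is not preserved by composition and whose verification is already PSPACE-complete [3]. Coordination control [2] resolves conflicts by a coordinator acting on shared events. Its multilevel version gives each group its own coordinator, so that the coordinator alphabets can stay small as the system grows.

Komenda, Masopust, and van Schuppen [1] combine a top-down design of such coordinators with a bottom-up computation of further supervisors. For non-prefix-closed specifications, their procedure extends the coordinator alphabets until the projections are observers. It does not guarantee maximal permissiveness, and it treats one system at a time.

This leaves a basic question about the architecture. If the coordinator alphabets and the kinds of components are fixed, does synthesis have to depend on the numbers of groups and subsystems at all?

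In this paper, we show that it does not, provided that no node can refuse an uncontrollable event owned by a node above it. This holds, for instance, if all shared events are controllable. The specification may forbid any finite set of patterns of local states, which includes mutual exclusion within and between groups. From the templates and the specification alone, we compute one finite rule that achieves the monolithic supremal controllable sublanguage in every system built from them. No observer or nonconflictingness condition is needed. The rule can be evaluated by one bottom-up and one top-down pass of messages whose size is independent of the size of the system. These messages are additional to the event observations of [1]. The result concerns computability, and we do not claim that the off-line computation is efficient.

Systems of similar components have been studied in supervisory control, see [4], [5]. The closest earlier work, however, is on population control, introduced by Bertrand et al. [6]. Colcombet, Fijalkow, and Ohlmann [7] proved it decidable whether, for every $n$, a controller broadcasting actions to $n$ copies of a Markov decision process can almost surely bring them all to a target. That problem is EXPTIME-complete [8]. It is a two-level instance of ours, with random moves replaced by private uncontrollable events. Parameterized tree networks are considered in [9] for verification rather than synthesis.

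We take two ideas from [7]: a descending iteration on downward-closed sets, and the use of the max-flow min-cut theorem together with regular cost functions [10]. The flow argument needs the replicated component to be finite. It therefore stops short of the three-level architecture, where the replicated component is a group of unbounded size. Our main technical result, Theorem 10, shows that regular cost functions are closed under replication with capacity constraints. It can thus be applied level after level. To our knowledge, this closure property and the decidability for three or more levels are new.

The paper is organized as follows. Section II recalls the notions we need, and Section III states the problem and the main result. Section IV proves the closure property, and Section V uses it to compute the supervisor. Section VI treats partial observations. Section VII contains the lower bound and the undecidability result.

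## II. Preliminaries

We use the standard notions of supervisory control [12]. A *generator* $G=(Q,A,f,q_0,Q_m)$ has a partial transition function $f$, a generated language $L(G)$, and a marked language $L_m(G)$. Let $A_u$ be the set of uncontrollable events and $P$ the projection to the observable events. A language $M\subseteq L_m(G)$ is *controllable* if $\overline M A_u\cap L(G)\subseteq\overline M$, and *normal* if $\overline M=P^{-1}P(\overline M)\cap L(G)$. The supremal controllable sublanguage of $K$ is denoted by $\sup\mathrm C(K)$, and the supremal controllable and normal sublanguage by $\sup\mathrm{CN}(K)$.

We present regular cost functions in terms of languages. A *chain* over an alphabet $\Gamma$ is a sequence $L=(L_n)_{n\ge1}$ with $\Gamma^*\supseteq L_1\supseteq L_2\supseteq\cdots$. Two chains are *equivalent* if every member of either chain contains some member of the other.

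A *counting automaton* $\mathcal A$ is a nondeterministic finite automaton with counters $1,\dots,k$. Each transition reads a letter and, for each counter, either does nothing or performs one of the actions *open*, *tick*, and *close*. A run is *valid* if it is accepting and the actions of each counter form a word of $(\textit{open}\ \textit{tick}^*\ \textit{close})^*$. A *session* of a counter is the interval of positions strictly between an *open* and the matching *close*. Its *ticks* are the positions at which that counter ticks.

The *value* of a valid run is the least number of ticks in a session, or $\infty$ if there is no session. Let $L_n(\mathcal A)$ be the set of words having a valid run of value at least $n$. A chain is *regular* if it is equivalent to $L(\mathcal A)=(L_n(\mathcal A))_{n\ge 1}$ for some $\mathcal A$. Algorithms represent a regular chain by such an automaton.

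A *distance automaton* is a nondeterministic finite automaton with transition weights 0 and 1. It assigns to a word $w$ the least weight $D(w)$ of an accepting run, or $\infty$ if there is none.

**Theorem 1** ([10], building on [11]).

1. Given a counting automaton $\mathcal A$, it is decidable whether $L_n(\mathcal A)\ne\emptyset$ for all $n$.
2. Given a distance automaton, the chain $(\{w\mid D(w)\ge n\})_{n\ge1}$ is effectively regular. ∎

In the terminology of [10], counting automata are S-automata, with *open*, *tick*, and *close* in place of reset, increment, and check. Equivalence of the chains $(\{w\mid g(w)\ge n\})_n$ is equivalence of the cost functions $g$. Item 1 is the decidability of boundedness, and item 2 is a special case of the duality between B- and S-automata.

A relation $R\subseteq\Gamma\times\Gamma'$ extends letter by letter to words of equal length, and $R(L)$ denotes the chain of images $R(L_n)$.

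**Lemma 2.** A constant chain of a regular language is regular. Regular chains are effectively closed under memberwise intersection and under images by letter-to-letter relations.

*Proof.* Use, respectively, an automaton without counters, a product automaton, and a relabeling of transitions. The last two operations respect equivalence because chains are descending. ∎

## III. Multilevel Systems of Arbitrary Size

Let $E_0,\dots,E_d$ be disjoint finite event sets, where $d\ge1$, and let $A_\ell=E_0\cup\dots\cup E_\ell$. Each event is controllable or uncontrollable. The *template* of level $\ell$ is a generator $G_\ell=(Q_\ell,A_\ell,f_\ell,Q_{\ell,m})$ with no specified initial state.

**Definition 3.** A *configuration* is a finite unordered rooted tree of height at most $d$ whose nodes of depth $\ell$ are labeled by states of $Q_\ell$. It is *marked* if all its labels are marked.

A node $v$ of depth $\ell$ *owns* the events $(v,a)$ with $a\in E_\ell$. The event $(v,a)$ is possible if $v$ and all its descendants have an $a$-transition. These nodes then take their $a$-transitions, and the other nodes do not move. The event has the controllability status of $a$. The resulting generator with initial configuration $x$ is denoted by $G(x)$. ◁

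Thus $G(x)$ is a synchronous product with one generator per node, and the alphabet of a node contains that of its parent. For $d=2$, these are the nested alphabets $A_k\subseteq A_{k_j}\subseteq A_{i+k_j}$ of the three-level architecture of [1].

A node that ignores an event has self-loops on it. The nodes of a level need not be identical, because a template may be a disjoint union of generators. Different groups may have different sizes and compositions.

**Definition 4.** The templates are *receptive* if $f_\ell(q,a)$ is defined for every $\ell\ge1$, every $q\in Q_\ell$, and every uncontrollable $a\in A_{\ell-1}$. ◁

The owner of an uncontrollable event still determines when it can occur. The nodes below may react in any way, including by entering a forbidden state.

We write $x\le y$, and say that $y$ *contains* $x$, if $x$ is isomorphic to a tree obtained from $y$ by deleting some subtrees. The root is never deleted. By Higman's lemma [13] and induction on the height, $\le$ is a well-quasi-order: in every infinite sequence, some configuration contains an earlier one.

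For a finite set $F$ of configurations, called *patterns*, let $\mathrm{Av}(F)$ be the set of configurations containing no member of $F$. A *specification* is such a set $F$. It can forbid local states, and it can express requirements such as "at most one machine per cell is loading, and at most three cells have a loading machine." The specification language $K(x)$ consists of the words of $L_m(G(x))$ whose paths stay in $\mathrm{Av}(F)$.

For a set $X$ of configurations, define

$$
\begin{aligned}
\mathrm{Un}(X)&=\{x\in X\mid \text{all uncontrollable successors of } x \text{ are in } X\},\\
\mathrm{Co}(X)&=\{x\in X\mid \text{a path within } X \text{ leads from } x \text{ to a marked configuration}\}.
\end{aligned}
$$

Call $X\subseteq\mathrm{Av}(F)$ *good* if $\mathrm{Un}(X)=X=\mathrm{Co}(X)$. Unions of good sets are good, so there is a largest good set $W$.

Transitions do not change the underlying tree. Hence the standard characterization of supremal controllable sublanguages [12] applies to each $G(x)$: a nonblocking supervisor meeting the specification exists if and only if $x\in W$. In that case, disabling exactly the events that leave $W$ achieves $\sup\mathrm C(K(x))$.

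**Problem 5.** Given the templates and $F$, compute a finite description of $W$. ◁

**Theorem 6.** There is an algorithm that, given $d$, receptive templates $G_0,\dots,G_d$, and a finite set of patterns $F$, computes a finite set $F^*$ with $W=\mathrm{Av}(F^*)$.

The existence of $F^*$ follows from monotonicity and the well-quasi-order. The difficulty is to recognize when all its members have been found. The proof is completed in Section V. We begin with monotonicity.

**Lemma 7.** Let $X=\mathrm{Av}(F)$.

1. The set $\mathrm{Co}(X)$ is downward closed.
2. For receptive templates, one can compute a finite set $F'\supseteq F$ with $\mathrm{Un}(X)=\mathrm{Av}(F')$.

*Proof.* Let $x\le y$. An event of $y$ whose owner belongs to $x$ is also possible in $x$, with the same effect on the nodes of $x$. Any other event leaves these nodes unchanged. A path from $y$ therefore restricts to a path from $x$. Both $X$ and the set of marked configurations are downward closed, which proves item 1.

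By receptiveness, an uncontrollable event possible in $x$ is also possible in $y$. Hence the set $Z$ of configurations with an uncontrollable successor outside $X$ is upward closed. If an uncontrollable event $(v,a)$ leads from $y$ to a configuration containing $p\in F$, keep only the nodes of that occurrence of $p$ and the path from the root to $v$. This gives a member of $Z$ contained in $y$ with at most $|p|+d$ nodes. It suffices to add to $F$ all members of $Z$ up to these sizes. ∎

We also need a positive description of $\mathrm{Av}(F)$. A *scheme* is a configuration in which every node other than the root is declared *single* or *multiple*. Its *instance* $s[n]$ is defined recursively. The root receives one copy of the $n$th instance of the subscheme at each single child, and $n$ copies for each multiple child. We say that $x$ *fits* $s$ if $x\le s[n]$ for some $n$.

Equivalently, $x$ fits $s$ if each node of $x$ can be given a node of $s$ as its *role*, so that:

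- a node and its role have the same depth and label;
- the role of a child is a child of the role of its parent;
- no two siblings have the same single role.

Fix $\theta\ge1$. We define an equivalence on subtrees rooted at the same depth, from the lowest level upward. Put $x\equiv_\theta y$ if the roots have the same label and, for every equivalence class of the next level, the numbers of their children in that class are equal or both at least $\theta$. There are finitely many classes.

**Lemma 8.** If all patterns of $F$ have at most $\theta$ nodes, then $\mathrm{Av}(F)$ is a union of $\equiv_\theta$-classes. Moreover, one can compute finitely many schemes such that $\mathrm{Av}(F)$ is the set of configurations fitting one of them.

*Proof.* Let $p\le x\equiv_\theta y$ with $|p|\le\theta$. The occurrence of $p$ uses fewer than $\theta$ children of the root of $x$. They can be matched injectively with equivalent children of the root of $y$. Induction on the height gives $p\le y$.

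Next, associate a scheme $s_\tau$ with each class $\tau$ recursively. A class $\sigma$ occurring $j<\theta$ times among the children contributes $j$ single children, each a copy of $s_\sigma$. A class occurring at least $\theta$ times contributes one multiple child $s_\sigma$. By induction, every member of $\tau$ fits $s_\tau$, and $s_\tau[n]\in\tau$ for $n\ge\theta$. Since $\mathrm{Av}(F)$ is downward closed, the required schemes are those with $s_\tau[\theta]\in\mathrm{Av}(F)$. ∎

## IV. Packing of Regular Chains

A group will be described by a chain whose $n$th member contains the behaviors available when the group has size $n$. Several groups compete for single roles. The following operation describes $n$ competing groups, each of size $n$.

**Definition 9.** A *capacity* over $\Gamma$ is a map $\kappa:\Gamma\to\{0,1,\infty\}$. A word of capacities $\kappa_1\cdots\kappa_T$ *carries* a list of words of $\Gamma^T$ if, for all $t$ and $\gamma$, at most $\kappa_t(\gamma)$ entries of the list have the letter $\gamma$ at position $t$. For a chain $L$, let $\mathrm{Pack}(L)_n$ be the set of capacity words that carry a list of $n$ words of $L_n$, repetitions allowed. ◁

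The *profile* of a list is the capacity word that counts the occurrences of each letter at each position, with counts above one replaced by $\infty$.

**Theorem 10.** If $L$ is a regular chain, then $\mathrm{Pack}(L)$ is effectively regular.

An automaton for $\mathrm{Pack}(L)$ cannot keep separate counters for each of the $n$ words. We will exchange parts of their runs so that only a bounded number of runs need to be counted at any position. The exchanges are organized by the next lemma.

**Lemma 11.** Let $h,M\ge1$. Consider a finite indexed family of intervals of integers such that no integer lies in more than $h$ of them. Suppose that each interval has at least $M^h$ distinguished points, called ticks. For each ordered pair of distinct members, let a set $C(B,B')\subseteq B\cap B'$ of *contacts* be given.

Then the family can be partitioned into a sequence of classes of size at most $h$. Each class has a member $B$, its *leader*, and an interval $J\subseteq B$, its *window*, such that:

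- (a) $J$ is partitioned into $M$ consecutive blocks, each containing a tick of $B$ and a point of $C(B,B')$ for every other member $B'$ of the class;
- (b) $J\cap C(B,B')=\emptyset$ for every $B'$ in a later class.

*Proof.* Among the intervals not yet placed in a class, choose $B$ with the least right endpoint. Let $S$ be the set of the other unplaced intervals that intersect $B$. They all contain this endpoint, so $|S|\le h-1$.

Start with $J=B$. We maintain two invariants: $J$ contains at least $M^{|S|+1}$ ticks of $B$, and $J$ contains no contact of $B$ with an unplaced interval outside $S$.

Cut $J$ into $M$ blocks with at least $M^{|S|}$ ticks each. If some block misses $C(B,B')$ for some $B'\in S$, replace $J$ by that block, remove $B'$ from $S$, and repeat. This preserves the invariants and happens at most $h-1$ times. When it stops, $S\cup\{B\}$ is the next class, and (a) and (b) hold. ∎

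A counting automaton is *nested* if, in every valid run, no counter $i<j$ acts during a session of counter $j$. The following is a version of the hierarchical normal form of [11]. We include a proof because it is short.

**Lemma 12.** For every counting automaton, one can construct a nested one defining an equivalent chain.

*Proof.* Let $\mathcal A$ have $k\ge1$ counters. The automaton $\mathcal A'$ simulates a valid run of $\mathcal A$ in its finite control. In every session it guesses a *sample* of at least two ticks. The *hull* of a sample is the least interval containing it. Each sample is assigned to one of $k$ new counters, which opens at its first point, ticks at its inner points, and closes at its last point. The finite control checks that samples of the same new counter have disjoint hulls and that the nesting condition holds. Clearly, $L_n(\mathcal A')\subseteq L_n(\mathcal A)$.

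Conversely, take a valid run of $\mathcal A$ of value at least $M^k$, where $M=k(n+2)$. Apply Lemma 11 to its sessions with $h=k$, letting $C(B,B')$ be the set of ticks of $B'$ lying in $B$. Give each member of a class its own $n+2$ consecutive blocks. Form its sample by choosing one of its own ticks in each of these blocks.

Hulls from the same class are disjoint. By (b), no sample has a point in a hull from an earlier class. Hence, whenever two hulls intersect, one lies strictly between consecutive points of the other sample.

Assign a sample to counter $j$ if its hull is contained in exactly $j$ hulls, including itself. Then $j\le k$, and hulls with the same number are disjoint. Any other sample with a point inside a hull numbered $j$ has a larger number. This gives a valid run of $\mathcal A'$ of value at least $n$. ∎

The key step is the following exchange argument. Its bound $|Q|$ does not depend on $n$.

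**Lemma 13.** Let $\mathcal A$ be nested, with state set $Q$ and $k\ge1$ counters. Consider $n$ valid runs of equal length, each of value at least $N=(n(n+4))^n$. They can be replaced by $n$ valid runs such that:

1. the multiset of transitions used at each position is unchanged;
2. the actions of each run on counters $1,\dots,k-1$ are unchanged;
3. every session of counter $k$ contains an interval, its *witness*, with at least $n+2$ ticks, and no position lies in more than $|Q|$ witnesses of all the runs together.

*Proof.* Apply Lemma 11 to the sessions of counter $k$ in all the runs, with $h=n$ and $M=n(n+4)$. A position $t\in B\cap B'$ is a contact if the runs of $B$ and $B'$ are in the same state after position $t$.

Consider a class with leader $B$, and give each member its own $n+4$ consecutive blocks. The witness of $B$ is the union of its blocks. For another member $B'$, choose contacts $t_1,t_2\in C(B,B')$ in the first and the last of its blocks. Exchange the transitions at positions $t_1+1,\dots,t_2$ between the runs of $B$ and $B'$, and let this interval be the witness of $B'$. It covers $n+2$ whole blocks, so it now holds at least $n+2$ ticks.

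Every session belongs to one class, and different members use disjoint blocks. The exchanges therefore do not interfere with each other. Each replaces a path by a path with the same end states. The exchanged positions lie within sessions of counter $k$ in both runs. By nestedness, the only actions at these positions are ticks of counter $k$. The new runs are thus valid and satisfy items 1 and 2.

It remains to bound the overlap. Witnesses of one class are disjoint and lie in its window. Suppose that $t$ lies in witnesses of two classes with leaders $B$ and $B''$, the class of $B$ being the earlier. Then $t\in B\cap B''$, and by (b) it is not a contact. The original runs of the two leaders are therefore in different states after $t$. Hence $t$ lies in at most $|Q|$ witnesses. ∎

*Proof of Theorem 10.* Packing respects equivalence, because $L_N\subseteq L'_n$ with $N\ge n$ implies $\mathrm{Pack}(L)_N\subseteq\mathrm{Pack}(L')_n$. By Lemma 12, we may assume $L=L(\mathcal A)$ for a nested automaton $\mathcal A$ with states $Q$, transitions $\Delta$, and $k$ counters. We proceed by induction on $k$.

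First consider a change of alphabet. For a map $g:\Gamma'\to\Gamma$, let $R_g$ relate a capacity $\kappa'$ over $\Gamma'$ to a capacity $\kappa$ over $\Gamma$ if

$$\sum_{g(\gamma')=\gamma}\kappa'(\gamma')\le\kappa(\gamma)\quad\text{for all }\gamma\in\Gamma .$$

If $c'$ carries a list and is related to $c$, then $c$ carries the $g$-image of the list. Conversely, if $c$ carries the $g$-image of a list, then the profile of that list is related to $c$. Hence $\mathrm{Pack}(g(L'))=R_g(\mathrm{Pack}(L'))$ for every chain $L'$ over $\Gamma'$. By Lemma 2, we may thus assume that the alphabet is $\Delta$ and that each transition reads its own name. Words are then runs.

*The case $k=0$.* This is the flow argument of [7]. A capacity word $c=\kappa_1\cdots\kappa_T$ defines a network on $Q\times\{0,\dots,T\}$. Each transition $\delta$ from $q$ to $q'$ gives an edge from $(q,t-1)$ to $(q',t)$ of capacity $\kappa_t(\delta)$. By the integral max-flow min-cut theorem, $c$ carries $n$ accepting runs if and only if the minimum cut capacity $\mu(c)$ is at least $n$.

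A cut is a sequence $S_0,\dots,S_T\subseteq Q$ in which $S_0$ contains all initial states and $S_T$ contains no final state. Its capacity is the sum over $t$ of the capacities of the edges from $S_{t-1}$ to $Q\setminus S_t$. A distance automaton guesses this sequence, disallows steps of infinite capacity, and gives weight one to steps of positive capacity. Then $D(c)\le\mu(c)\le(|\Delta|+1)D(c)$, and Theorem 1 applies.

*The case $k\ge1$.* Let $\Gamma'$ consist of the transitions of $\Delta$, each either untagged or tagged by a color $j\in\{1,\dots,|Q|\}$ and one of *first*, *middle*, and *last*. Let $g:\Gamma'\to\Delta$ erase the tags. A *stripe* is a word of letters of one color whose tags form a word of $\textit{first}\ \textit{middle}^*\ \textit{last}$.

Let $L'_n$ consist of the tagged valid runs in which every session of counters $1,\dots,k-1$ has at least $n$ ticks and every session of counter $k$ contains a stripe. All conditions on counter $k$ can now be checked by finite control. So $L'$ is defined by a nested automaton with $k-1$ counters, and $\mathrm{Pack}(L')$ is regular by induction.

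Let $H_n$ consist of the capacity words over $\Gamma'$ such that, for each color $j$:

- at each position, at most one letter of color $j$ has nonzero capacity;
- these letters form disjoint stripes, each occupying consecutive positions;
- in each of these stripes, at least $n$ middle letters tick counter $k$.

The chain $H$ is regular, using one counter per color. We claim that $\mathrm{Pack}(L)$ is equivalent to

$$R_g\bigl(\mathrm{Pack}(L')\cap H\bigr),\tag{1}$$

which is regular by Lemma 2.

Suppose that $c'\in H_n$ carries $n$ words of $L'_n$. A stripe in one of these words uses letters of nonzero capacity, so it coincides with one of the stripes in the definition of $H_n$. It therefore contains at least $n$ ticks of counter $k$. After erasing tags, all $n$ runs have value at least $n$. Thus the $n$th member of (1) is contained in $\mathrm{Pack}(L)_n$.

Conversely, let $c\in\mathrm{Pack}(L)_N$, with $N$ as in Lemma 13. Apply that lemma to $n$ of the $N$ runs. By item 1, $c$ carries the new runs. No position lies in more than $|Q|$ witnesses, so greedy coloring in the order of left endpoints gives intersecting witnesses different colors among $1,\dots,|Q|$. Tag each witness as a stripe of its color, and leave the other transitions untagged. The tagged runs belong to $L'_n$. Their profile belongs to $H_n$, carries them, and is related to $c$ by $R_g$. Hence $c$ belongs to the $n$th member of (1). ∎

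## V. Bottom-up Computation of a Supervisor for All Sizes

We now apply Theorem 10 level by level to decide whether infinitely many configurations are coreachable.

**Lemma 14.** Given finite sets of patterns $F_1\subseteq F_2$, it is decidable whether $\mathrm{Av}(F_2)\subseteq\mathrm{Co}(\mathrm{Av}(F_1))$.

*Proof.* Put $X=\mathrm{Av}(F_1)$. By Lemmas 7 and 8, it suffices to decide, for each scheme $s$ of $\mathrm{Av}(F_2)$, whether $s[n]\in\mathrm{Co}(X)$ for all $n$. Note that $s[n]\in X$. The *roles* below are the nodes of the schemes of $X$, taken to be disjoint.

*Encoding of paths.* Let $\Sigma_\ell$ consist of the pairs $(\alpha,r)$, where $\alpha\in A_\ell\cup\{\textit{below},\textit{idle}\}$ and $r$ is a role of depth $\ell$. Such a letter records what a node does in one step and its role afterwards.

A word $(\alpha_1,r_1)\cdots(\alpha_T,r_T)$ is *correct from* $q_0\in Q_\ell$ if the following holds, where $q_t$ is the label of $r_t$. If $\alpha_t$ is an event, then $q_t=f_\ell(q_{t-1},\alpha_t)$. Otherwise $q_t=q_{t-1}$. Finally, $q_T$ is marked. This is a regular condition.

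A letter $(\beta,r')\in\Sigma_{\ell+1}$ *obeys* $(\alpha,r)\in\Sigma_\ell$ if $r'$ is a child of $r$ and

- $\beta=\alpha$, when $\alpha\in A_\ell\cup\{\textit{idle}\}$;
- $\beta\in E_{\ell+1}\cup\{\textit{below},\textit{idle}\}$, when $\alpha=\textit{below}$.

Two letters of $\Sigma_{\ell+1}$, possibly equal, *clash* if they have the same single role, or if both first components lie in $E_{\ell+1}\cup\{\textit{below}\}$.

A *record* of a labeled subtree assigns words of equal length to its nodes, each correct from the label of its node. At every position, the letters of children must obey the letter of their parent, and the letters of two siblings must not clash.

A configuration $x\in X$ has a record if and only if $x\in\mathrm{Co}(X)$. Indeed, given a path within $X$ to a marked configuration, choose roles after each step. Record an event $(v,a)$ by $a$ at $v$ and its descendants, by *below* at its proper ancestors, and by *idle* elsewhere. Conversely, at any position of a record, the nodes marked *below* form a path from the root, possibly empty. The position therefore describes either one event or no change of state. The roles certify that the resulting configuration is in $X$, and the last configuration is marked.

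*Induction on the scheme.* For a node $v$ of $s$, let $L^v_n$ be the set of root words of records of the $n$th instance of the subscheme at $v$. Records restrict to smaller instances, so $L^v$ is a chain. We show from the leaves upward that it is effectively regular. At a leaf, it is a constant regular chain.

Let $v$ have depth $\ell$ and children $v_1,\dots,v_m$. A word $w$ belongs to $L^v_n$ exactly when it is correct from the label of $v$ and one can choose:

- one word of $L^{v_i}_n$ for every single child $v_i$, and
- $n$ words of $L^{v_i}_n$ for every multiple child $v_i$,

so that all chosen words obey $w$ and no two of them clash at any position.

Consider tuples $(\sigma,\kappa^1,\dots,\kappa^m)$, where $\sigma\in\Sigma_\ell$ and each $\kappa^i$ is a capacity over $\Sigma_{\ell+1}$. Call a tuple *admissible* if every letter of nonzero capacity obeys $\sigma$ and, for all clashing letters $\gamma,\gamma'$,

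$$\kappa^i(\gamma)\ne0\ \text{ and }\ \kappa^j(\gamma')\ne0\quad\Longrightarrow\quad i=j,\ \ \gamma=\gamma',\ \ \kappa^i(\gamma)=1 .$$

Then $L^v_n$ is the set of first components of the words of admissible tuples such that:

- the first component is correct from the label of $v$;
- for single $v_i$, the $i$th capacity word carries a word of $L^{v_i}_n$;
- for multiple $v_i$, the $i$th capacity word belongs to $\mathrm{Pack}(L^{v_i})_n$.

For one inclusion, take the profiles of the chosen lists. For the other, admissibility guarantees obedience and excludes clashes.

The condition for a single child is an image of $L^{v_i}$ under a letter-to-letter relation. The condition for a multiple child is regular by Theorem 10. Lemma 2 now shows that $L^v$ is regular.

For the root $v$ of $s$, we have $s[n]\in\mathrm{Co}(X)$ if and only if $L^v_n\ne\emptyset$. Nonemptiness of all members is invariant under equivalence of chains, and it is decidable by Theorem 1. ∎

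The synthesis is summarized in Procedure 1. Its second step follows the method of Valk and Jantzen [14] for computing a finite basis from an inclusion test.

> **Procedure 1** (Synthesis for all sizes).
>
> 1. Compute $F_1\supseteq F$ with $\mathrm{Av}(F_1)=\mathrm{Un}(\mathrm{Av}(F))$ by Lemma 7. Set $F_2:=F_1$.
> 2. While Lemma 14 reports that $\mathrm{Av}(F_2)\not\subseteq\mathrm{Co}(\mathrm{Av}(F_1))$, enumerate configurations until one in the difference is found, and add it to $F_2$.
> 3. If every member of $F_2$ contains a member of $F$, return $F^*:=F$. Otherwise set $F:=F_2$ and go to step 1.

*Proof of Theorem 6.* Membership of a given configuration in $\mathrm{Co}(\mathrm{Av}(F_1))$ is a finite reachability problem, so each search in step 2 succeeds. A configuration added there contains none added before it. By the well-quasi-order, the loop terminates.

Since $\mathrm{Co}(\mathrm{Av}(F_1))$ is downward closed, it remains a subset of $\mathrm{Av}(F_2)$ throughout the loop. At the end the two sets are equal. One round therefore replaces $X=\mathrm{Av}(F)$ by $\mathrm{Co}(\mathrm{Un}(X))$.

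Every round that does not return produces a pattern containing no pattern of an earlier round. By the well-quasi-order again, there are finitely many rounds.

Both operators are monotone and fix $W$, so $W\subseteq X$ in every round. In the last round, $X=\mathrm{Co}(\mathrm{Un}(X))\subseteq\mathrm{Un}(X)\subseteq X$. Hence $X$ is good, and $X=W$. ∎

Fix an initial state in each template. Let $x(n_1,\dots,n_d)$ be the configuration with these labels in which every node of depth $\ell-1$ has $n_\ell\ge1$ children.

**Corollary 15.** For receptive templates and a finite set of forbidden patterns, the vectors $(n_1,\dots,n_d)$ for which no nonblocking supervisor exists form an upward-closed set whose minimal elements are computable. In particular, it is decidable whether a nonblocking supervisor exists for every size.

*Proof.* A pattern $p\in F^*$ occurs in $x(n_1,\dots,n_d)$ if and only if all its labels are initial and, for each $\ell$, its nodes of depth $\ell-1$ have at most $n_\ell$ children. ∎

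The next consequence does not assume that components are repeated. A *subhierarchy* of a system is obtained by deleting subtrees.

**Corollary 16.** There is a computable function $b$ with the following property. Consider a receptive system with $d+1$ levels, specified by forbidden local states, in which each node has at most $m$ states and owns at most $m$ events. It has a nonblocking supervisor if and only if all its subhierarchies with at most $b(d,m)$ nodes do.

*Proof.* Give each level $m$ controllable and $m$ uncontrollable event names. An unused name has no transition at its owner and self-loops below it. Let $G_\ell$ be the disjoint union of all receptive generators over $A_\ell$ with at most $m$ states, with all choices of forbidden states. Let $F$ consist of the paths from the root that end in a forbidden state. Every system in question is a configuration of these templates. Take for $b(d,m)$ the largest size of a pattern in $F^*$. ∎

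The supervisor can be evaluated along the hierarchy. Let $\theta$ bound the pattern sizes in $F^*$. In a bottom-up pass, each node reports the $\equiv_\theta$-class of its subtree. It computes this class from its own state and the reports of its children.

In a top-down pass, each node $v$ receives the set $D_v$ of classes that would give a configuration in $W$ if substituted for its subtree. At the root, these are the classes contained in $W$, by Lemma 8. A parent computes $D_v$ from its own set, its state, and the reports of its other children.

The node $v$ enables $(v,a)$ if the class of its subtree after $a$ belongs to $D_v$. That class depends only on $a$ and the present class. This follows by induction on the height, since counting up to $\theta$ is compatible with merging classes. All messages thus come from finite sets determined by the templates and $F$.

## VI. Partial Observations

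Theorem 6 extends to the case where all coordinator events are observable, that is, where every unobservable event belongs to $E_d$.

Following the usual state-partition construction [15], replace $G_d$ by its product with its observer. The new states are the pairs $(q,Z)$ with $q\in Z\subseteq Q_d$ and $Z$ closed under unobservable transitions. The first component evolves as before. An unobservable event leaves $Z$ unchanged, and an observable event $a$ replaces it by the unobservable closure of $f_d(Z,a)$.

A configuration $x$ becomes $\hat x$ by pairing each state $q$ of depth $d$ with the unobservable closure of $\{q\}$. The patterns of $F$ are given second components in all possible ways. This preserves receptiveness and the plant and specification languages.

**Theorem 17.** Let the templates be receptive, and let all unobservable events belong to $E_d$. One can compute a finite set $\hat F$ of patterns over the refined templates such that, for every $x$, the language $\sup\mathrm{CN}(K(x))$ consists of the marked words whose paths from $\hat x$ stay in $\mathrm{Av}(\hat F)$.

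*Proof.* Call two refined configurations *variants* if they differ only in first components at depth $d$. An unobservable event involves a single node, so the unobservable moves of different nodes can be chosen independently. Consequently, the words with the same observation as $w$ reach exactly the variants of the configuration reached by $w$.

If a good set is closed under variants, the marked words staying in it therefore form a controllable and normal language. Conversely, the prefixes of a controllable and normal sublanguage of $K(x)$ reach a good set closed under variants. It remains to compute the largest such set.

Let $\mathrm{Sat}(X)$ be the set of configurations all of whose variants lie in $X$. A configuration has a variant containing $p$ if and only if it contains a variant of $p$. Hence patterns for $\mathrm{Sat}(\mathrm{Av}(F))$ are obtained by adding to $F$ all variants of its members. Modify step 1 of Procedure 1 to compute $\mathrm{Un}(\mathrm{Sat}(\mathrm{Av}(F)))$. The proof of Theorem 6 then applies to the iteration $X\mapsto\mathrm{Co}(\mathrm{Un}(\mathrm{Sat}(X)))$. ∎

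## VII. Limits of the Approach

We first show that each additional level can increase the size of the smallest conflict exponentially. Let $\mathrm{tow}(1)=2$ and $\mathrm{tow}(d+1)=2^{\mathrm{tow}(d)}$.

**Theorem 18.** For every $d$, there is a system with $d+1$ levels that has no nonblocking supervisor, although every subhierarchy with at most $\mathrm{tow}(d)$ nodes has one. All events are controllable, $F=\emptyset$, each node has $O(d)$ states and events, and the templates have size $2^{O(d)}$. Hence neither the pattern sizes in Theorem 6 nor the function $b$ of Corollary 16 has an elementary bound.

*Proof.* The root has one marked state with self-loops on $E_0$. For a subtree $U$ rooted at depth 1, let $\mathrm{Acc}(U)\subseteq E_0^*$ be the set of words that can be interleaved with events owned in $U$ so as to make $U$ marked. A system with subtrees $U_1,\dots,U_m$ has a nonblocking supervisor if and only if $\bigcap_i\mathrm{Acc}(U_i)\ne\emptyset$.

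Call the family *critical* if this intersection is empty and, for each $i$, some word $u_i$ belongs to all $\mathrm{Acc}(U_j)$ with $j\ne i$. It suffices to construct a critical family of at least $\mathrm{tow}(d)$ subtrees. For $d=1$, take two leaves marking $\{a\}$ and $\{a'\}$, where $a\ne a'$.

Given a critical family $U_1,\dots,U_m$, add new brackets $\langle_0$, $\langle_1$, and $\rangle$ to $E_0$. Insert a new level 1 with events $\mathit{go}_0$ and $\mathit{go}_1$. An *item* is a word $\langle_e\,u\,\rangle$, where $e\in\{0,1\}$ and $u$ is a word of old root events.

Obtain $U_i^e$ from $U_i$ by giving every node a new sleeping state, which becomes its initial and only marked state. This state has self-loops on all root events and on $\mathit{go}_{1-e}$. The event $\mathit{go}_e$ leads from it to the former initial state, and $\rangle$ leads back from every formerly marked state. If $U_i^e$ is woken just after the opening bracket of an item with content $u$, it can complete the item exactly when $u\in\mathrm{Acc}(U_i)$.

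The new nodes of depth 1 require the root events to form a sequence of items. There are two kinds of subtrees, whose top nodes need only a constant number of states.

- For $\varphi:\{1,\dots,m\}\to\{0,1\}$, the subtree $V_\varphi$ has children $U_i^{\varphi(i)}$. Its top node issues exactly one event, namely $\mathit{go}_e$ directly after some $\langle_e$. It accepts a sequence if and only if some item $\langle_e u\rangle$ satisfies $u\in\mathrm{Acc}(U_i)$ for all $i$ with $\varphi(i)=e$.
- The subtree $C_i$ has the only child $U_i^0$. Its top node issues $\mathit{go}_0$ either directly after every $\langle_0$ or directly after every $\langle_1$, and issues nothing else. It accepts a sequence if and only if, for some bit $\psi(i)$, all items $\langle_e u\rangle$ with $e\ne\psi(i)$ satisfy $u\in\mathrm{Acc}(U_i)$.

A sequence accepted by all $C_i$, with bits $\psi(i)$, is rejected by $V_\psi$. Otherwise the content of one item would belong to every $\mathrm{Acc}(U_i)$. The new family thus has an empty intersection.

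On the other hand, for each $\psi$, the sequence

$$\langle_{\psi(1)}u_1\rangle\cdots\langle_{\psi(m)}u_m\rangle$$

is accepted by every $C_i$. It is also accepted by every $V_\varphi$ with $\varphi\ne\psi$, which selects an item $j$ with $\varphi(j)\ne\psi(j)$. A minimal subfamily with empty intersection is therefore critical and contains all $2^m$ subtrees $V_\varphi$.

Each step adds five events and one state per old node. It at most doubles the number of different generators and adds two more. This gives the stated sizes. ∎

Receptiveness cannot be dropped. Without it, a subsystem can prove its presence by blocking an uncontrollable event, and this permits exact counting.

**Theorem 19.** For templates that need not be receptive, it is undecidable whether a nonblocking supervisor exists for every size, even for $d=1$ and complete observations.

*Proof.* Take a deterministic two-counter machine started with zero counters. Its halting is undecidable [16]. By inserting an increment and a decrement after each instruction, we may assume that it performs infinitely many increments unless it halts.

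A subsystem has the states $\mathit{pool}$, $c_1$, $c_2$, and $\mathit{used}$, and a *raised* copy $\hat p$ of each of the first three. All are marked. A private event leads from $p$ to $\hat p$. The root owns the events $\mathit{ask}_p$, $\mathit{put}_p$, $\mathit{zero}_i$, $\mathit{end}$, and $\mathit{alarm}$. Only $\mathit{alarm}$ is uncontrollable.

An unraised state has self-loops on all root events, except that $c_i$ refuses $\mathit{zero}_i$ and $\mathit{pool}$ refuses $\mathit{end}$. A raised state $\hat p$ has a self-loop on $\mathit{ask}_p$, moves to $p'$ on $\mathit{put}_{p'}$, and refuses everything else.

The root has a state for each instruction. It increments counter $i$ by $\mathit{ask}_{\mathit{pool}}\,\mathit{put}_{c_i}$. It performs a conditional decrement either by $\mathit{zero}_i$ or by $\mathit{ask}_{c_i}\,\mathit{put}_{\mathit{used}}$, and proceeds to the corresponding instruction. Between an *ask* and its *put*, the event $\mathit{alarm}$ leads to a forbidden state. From every instruction state, $\mathit{end}$ leads to the only marked root state. The specification also forbids two raised subsystems. Initially, the root is at the first instruction and all $n$ subsystems are in $\mathit{pool}$.

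On a path within a good set, some subsystem must be raised immediately after $\mathit{ask}_p$, since otherwise $\mathit{alarm}$ is possible. This subsystem is unique, and it is in $\hat p$. Hence every increment and decrement moves exactly one subsystem, and the path simulates the machine faithfully. It can reach a marked configuration only after $n$ increments.

Conversely, suppose that the machine performs at least $n$ increments. Simulate it up to the $n$th increment, raising one subsystem before each *ask*, and then perform $\mathit{end}$. The event $\mathit{alarm}$ is never possible on this path, so its configurations form a good set.

Thus a nonblocking supervisor exists for every $n$ if and only if the machine does not halt. ∎

## VIII. Concluding Remarks

For receptive templates and specifications given by forbidden patterns, maximally permissive nonblocking synthesis can be carried out once for all numbers of groups and subsystems. In this computation, the abstraction that a group passes upward is a regular chain. It records which behaviors remain possible when the group is large, and Theorem 10 shows that abstractions of this kind survive the passage to the next level.

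We have given no upper bound on the running time of Procedure 1. Theorem 18 excludes an elementary bound when the number of levels is part of the input, but the exact complexity for three levels remains open. So does the case of unobservable coordinator events, where state estimates no longer decompose over the nodes.
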